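# On Best Approximation by Ridge Functions in $L_q$, $0<q<1$

Claude

*Autonomous unpublished manuscript*

Let $M_n$ be the set of sums of $n$ ridge functions with arbitrary profiles and directions, and let $0<q<1$. We show that for every $d\ge3$ the distance in $L_q$ from the Sobolev class $W_2^{r,d}$ to $M_n$ is at least $\exp(-c\sqrt n\log^2n)$. For $d=3$ and $d=4$ this is sharp up to the logarithmic factor. In the plane the distance decreases exponentially in $n$.

## 1. INTRODUCTION

A ridge function on $\mathbf R^d$, $d\ge2$, is a function $g(a\cdot x)$, where $a\ne0$ is its direction and the profile $g$ is locally integrable on $\mathbf R$. Denote by $M_n$ the set of sums of at most $n$ ridge functions. We ask how well $M_n$ approximates smooth functions in $L_q$ with $q<1$, that is, when large errors are tolerated on very small sets.

Maiorov [7] proved that the distance from $W_2^{r,d}$ to $M_n$ in $L_2$ has order $n^{-r/(d-1)}$. The same order was obtained for $W_p^{r,d}$ in $L_q$ by Gordon, Maiorov, Meyer, and Reisner [4] when $2\le q\le p\le\infty$, and by Maiorov [8] when $1\le q\le p\le\infty$. Geuchen, Salanevich, Schavemaker, and Voigtlaender [3] closed a gap in the last proof and extended the result to multivariate ridge functions. The general theory is presented in Pinkus [10].

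These lower bounds use integral operators, which are unbounded on $L_q$ for $q<1$. In this range a harmonic can be approximated by other harmonics. For consequences of this fact see Kozma and Olevskii [6] on Menshov spectra and Malykhin [9] on widths.

Let $B^d(R)$ be the closed ball of radius $R$ about the origin, $B^d=B^d(1)$, and $\|f\|_q^q=\int_{B^d}|f|^q$. As in [7], the class $W_2^{r,d}$ consists of the functions $f$ supported in $B^d$ whose Fourier transforms satisfy $\int|u|^{2\rho}|\mathscr Ff(u)|^2du\le1$ for $0\le\rho\le r$. Put

$$E_n=dist(W_2^{r,d},M_n,L_q)=\sup_{f\in W_2^{r,d}}\ \inf_{g\in M_n}\|f-g\|_q .$$

The letters $c,c_1,c_2$ stand for positive constants that depend only on $r,d,q$.

**THEOREM 1.** *Let $0<q<1$ and $r>0$. For all sufficiently large $n$,*

$$\begin{aligned}
e^{-c_1n}&\le E_n\le e^{-c_2n} &&(d=2),\\
e^{-c_1\sqrt n\log^2n}&\le E_n\le e^{-c_2\sqrt n} &&(d=3,4),\\
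e^{-c_1\sqrt n\log^2n}&\le E_n\le \exp\big(-c_2n^{1/\lceil\log_2d\rceil}\big) &&(d\ge5).
\end{aligned}$$

Thus accuracy $\varepsilon$ requires $(\log 1/\varepsilon)^{2+o(1)}$ ridge functions in both dimensions three and four, against $\varepsilon^{-2/r}$ and $\varepsilon^{-3/r}$ in $L_2$. We do not determine the exponent for $d\ge5$, and we do not know whether the factor $\log^2n$ can be removed.

The main content of the theorem is the lower bound for $d\ge3$. The upper bound adapts the use of Riesz products in [6, Section 3.4]. The planar lower bound is the familiar argument that removes each ridge function by a finite difference, which gives only $e^{-cn}$ in any dimension.

The proof is arranged as follows. In Section 2 we choose $O(\sqrt n)$ differences in $\mathbf R^3$ such that, once they are applied, averaging along any segment nearly annihilates all but $O(\sqrt n)$ of the ridge functions. In Section 3 we replace averages by finite random averages. This is harmless for terms that are locally small in $L_2$, but costly for terms with tall narrow peaks. In Section 4 we recover individual groups of terms from the whole sum. The segment used for this must be parallel to the level planes of the term being recovered. In $\mathbf R^3$ it can also be made parallel to the planes that carry the tallest competing peaks. Only the second tallest peaks then matter, and this suffices for an iteration. Section 5 contains the proof of Theorem 1. The Appendix collects four inequalities for local $L_2$ norms.

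## 2. CLUSTERS OF DIRECTIONS AND A DIFFERENCE OPERATOR

In Sections 2–4 we work in $\mathbf R^3$, write $B(R)=B^3(R)$, and assume that $n$ is large. The directions are

$$a_j=(1,b_j),\qquad b_j\in\mathbf R^2,\quad |b_j|\le 1/2\qquad(j=1,\dots,n),$$

with distinct $b_j$. Set $\mu=8\sqrt n$ and $\sigma=n^{-7}$. The letter $Q$ denotes numbers $\exp(c\sqrt n\log n)$, where $c$ depends only on $q$ and may change from line to line.

A *ridge sum on* $C\subset\{1,\dots,n\}$ is a function $\sum_{j\in C}g_j(a_j\cdot x)$ with continuous complex profiles. Let $\tau_zu(x)=u(x+z)$. We identify a compactly supported measure $\nu$, on $\mathbf R^3$ or on $\mathbf R$, with the operator $\int\tau_z\,d\nu(z)$, and write $\|\nu\|$ for its total variation. These operators commute and act on ridge sums term by term. If $z_j\perp a_j$ and $z_S=\sum_{j\in S}z_j$, then every ridge sum $G$ on $C$ satisfies

$$\prod_{j\in C}(I-\tau_{z_j})G=0,\qquad\text{that is,}\qquad G=\sum_{\varnothing\ne S\subset C}(-1)^{|S|-1}\tau_{z_S}G. \tag{1}$$

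The first lemma is a form of the theorem on approximately stable committees of Jiang, Munagala, and Wang [5]. We include a proof along the lines of [1, 5].

**LEMMA 1.** *For any $a_1,\dots,a_n\in\mathbf R^3$ there is a set $\Omega$ of at most $4\sqrt n$ unit vectors with the following property. If $\delta_j=\min_{w\in\Omega}|a_j\cdot w|$, then for each unit vector $v$ at most $7\sqrt n$ indices satisfy $|a_j\cdot v|<\delta_j$.*

*Proof.* Let $V$ be a nonempty set of indices and $k=\lfloor|V|^{1/2}\rfloor$. For $\omega=(w_1,\dots,w_k)\in(S^2)^k$ put

$$\delta_j(\omega)=\min_s|a_j\cdot w_s|,\qquad \Phi(\omega,v)=\#\{j\in V:|a_j\cdot v|<\delta_j(\omega)\}.$$

If $v,w_1,\dots,w_k$ are independent with a common finitely supported law, then symmetry gives $\mathbf E\Phi\le|V|/(k+1)\le|V|^{1/2}$.

By the minimax theorem [2], $\min\sup=\sup\min$ for a function on a product of convex sets that is affine in each variable and lower semicontinuous in the first, provided the first set is compact. Since $\Phi$ is lower semicontinuous in $\omega$, there is a law of $\omega$ for which $\mathbf E\Phi(\omega,v)\le|V|^{1/2}$ for every $v$.

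Let $m_j$ be a median of $\delta_j(\omega)$. For some $\omega_0$ the set $V'=\{j\in V:\delta_j(\omega_0)\le m_j\}$ contains at least half of $V$. If $j\in V'$ and $|a_j\cdot v|<\delta_j(\omega_0)$, then $j$ is counted in $\Phi(\omega,v)$ with probability at least $1/2$. Hence there are at most $2|V|^{1/2}$ such $j$.

Start with $V=\{1,\dots,n\}$, put the vectors of $\omega_0$ into $\Omega$, and repeat with $V\setminus V'$ until no index remains. The lemma follows because $\sum_{s\ge0}2^{-s/2}<7/2$. ∎

From now on $\Omega$ is any nonempty set of at most $4\sqrt n$ unit vectors such that

$$\#\{j:|a_j\cdot v|<\delta_j\}\le\mu\qquad\text{for all }v\in S^2. \tag{2}$$

For $\rho\ge0$ join $i$ and $j$ by an edge when $|b_i-b_j|\le\rho$. The connected components of these graphs, for all $\rho$, will be called *nodes*. Any two nodes are nested or disjoint. For a node $V\ne\{1,\dots,n\}$ put

$$\rho(V)=\min\{|b_i-b_j|:i\in V,\ j\notin V\}.$$

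The smallest node $V^+$ strictly containing $V$ is a component for $\rho=\rho(V)$. Therefore $|b_i-b_j|\le n\rho(V)$ for all $i,j\in V^+$.

Let $L$ be the largest integer with $n2^{-L}\ge\mu$. For $0\le l\le L$ let $V_l(j)$ be the largest node that contains $j$ and has at most $n2^{-l}$ elements. For each $l$ these sets form a partition. Put $\rho_{jl}=\rho(V_l(j))$ for $1\le l\le L$, so that $\rho_{j1}\ge\dots\ge\rho_{jL}>0$. Then

$$|b_i-b_j|\le n\rho_{il}\quad\text{if }j\in V_l(i),\qquad |b_i-b_j|\ge\rho_{il}\quad\text{if }j\notin V_l(i). \tag{3}$$

The sets $V_L(j)$ are called *clusters*. Each has fewer than $2\mu$ elements. The first part of the next lemma is a version of the heavy path decomposition of a tree [12].

**LEMMA 2.** (i) *For $1\le l\le L$ and $U=V_{l-1}(i)$ there is $p\in U$ such that $|b_j-b_p|\le n\rho_{jl}$ for all $j\in U$.*

(ii) *For every $j$ we have $\delta_j\le2n\rho_{jL}$.*

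*Proof.* (i) If $|U|\le n2^{-l}$, then $V_l(j)=U$ for $j\in U$, and any $p$ works by (3). Otherwise consider the nodes in $U$ with more than $n2^{-l}\ge|U|/2$ elements. They intersect pairwise and so form a chain. Take $p$ in the smallest of them. For $j\in U$ the node $V_l(j)^+$ belongs to the chain, and hence contains $p$.

(ii) Take a unit vector $v\perp a_j$. The node $V_L(j)^+$ has more than $\mu$ elements, so by (2) it contains an $i$ with $\delta_i\le|a_i\cdot v|\le|b_i-b_j|$. Then $\delta_j\le\delta_i+|b_i-b_j|\le2n\rho_{jL}$. ∎

Let $C$ be a cluster, $i\in C$, and $j\notin C$. Put $y=\rho(C)(b_i-b_j)/(2|b_i-b_j|^2)$ and $u_{ij}=(-b_j\cdot y,\,y)$. Then

$$a_j\cdot u_{ij}=0,\qquad a_i\cdot u_{ij}=\rho(C)/2,\qquad|u_{ij}|\le1. \tag{4}$$

Fix real numbers $t_w$, $w\in\Omega$, with $|t_w|\le\sigma^2$, and define

$$F=\prod_{w\in\Omega}\Big(\frac{I-\tau_{t_ww}}2\Big)^n .$$

We have $\|F\|\le1$, and $F$ is supported on at most $(n+1)^{|\Omega|}\le Q$ points of $B(\sigma)$.

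Let $s$ be the sum of $n$ independent variables, each uniform on $[-1/n,1/n]$. Its density is at most $n/2$, and for $m\le n$ the $m$th derivative of the density has total variation at most $n^m$. Let $A_v$ be the law of $\sigma sv$. Let $P_j=A_vA_{v'}$, where $v,v'$ is an orthonormal basis of $a_j^\perp$. For $m\le n$ and $u\perp a_j$,

$$\|\partial_v^mA_v\|\le(n/\sigma)^m,\qquad\|\partial_u^mP_j\|\le(2n|u|/\sigma)^m. \tag{5}$$

**LEMMA 3.** *If $|v|\le1$ and $\delta_j\le4n|a_j\cdot v|$, then $\|FA_vP_j\|\le2^{-n}$.*

*Proof.* Take $w\in\Omega$ with $|a_j\cdot w|=\delta_j$. Write $w=\beta v+u$, where $|\beta|\le4n$, $u\perp a_j$, and $|u|\le5n$. By (5) and the binomial formula, $\|\partial_w^nA_vP_j\|\le(14n^2/\sigma)^n$. Hence

$$\|(I-\tau_{t_ww})^nA_vP_j\|\le(14n^2\sigma)^n\le1 .$$

The other factors of $F$ have norm at most one. ∎

Let $h=\sum_{j=1}^ng_j(a_j\cdot x)$ be a ridge sum, and for each cluster $C$ let $G_C=\sum_{j\in C}g_j(a_j\cdot x)$. The iteration in Section 4 will start from the following crude estimate.

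**LEMMA 4.** *For every cluster $C$,*

$$\int_{B(3/4)}|F^nG_C|^q\le e^{n^3}\int_{B(1)}|h|^q .$$

*Proof.* By Lemma 2(ii) and (3), there is $w\in\Omega$ with $|a_i\cdot w|\le3n\rho(C)$ for all $i\in C$. Put $z=t_ww$. For each pair $i\in C$, $j\notin C$ write $z=z'+z''$, where $z'$ is a multiple of $u_{ij}$ and $z''\perp a_i$. By (4), $z'\perp a_j$, and both vectors have length at most $7n\sigma^2$.

The operator $F^n$ contains $n^2$ factors $I-\tau_z$. Assign one of them to each pair $(i,j)$, write it as

$$I-\tau_z=(I-\tau_{z'})+\tau_{z'}(I-\tau_{z''}),$$

and multiply out. If a resulting product contains, for every $i\in C$, the second summand of some pair $(i,j)$, then it annihilates $G_C$. Otherwise it contains, for some $i$, the first summands of all pairs $(i,j)$, and it annihilates $h-G_C$.

Let $D$ be the sum of the products of the latter kind. Then $F^nG_C=DG_C=Dh$. The operator $D$ is a sum of at most $4^{n^2|\Omega|}\le e^{n^3}$ shifts of length at most $1/4$, with coefficients of modulus at most one. It remains to use the subadditivity of $|\cdot|^q$. ∎

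## 3. TWO INEQUALITIES FOR SHORT RIDGE SUMS

In this section $C$ is any set of at most $2\mu$ indices, $G$ is a ridge sum on $C$, and $P_S=\prod_{j\in S}P_j$. The individual terms of $G$ may be far larger than $G$, so both inequalities are derived from (1) alone.

For a probability measure $\nu$ let $\nu^{(N)}=N^{-1}\sum_{s=1}^N\tau_{z_s}$, where the $z_s$ are independent with law $\nu$. Replacing $\nu$ by $\nu^{(N)}$ is the empirical method of Maurey [11].

**LEMMA 5.** *Let $N\le4^n$, and suppose that $\|F\nu P_j\|\le2^{-n}$ for all $j\in C$. Put*

$$\mathscr K=\sum_{y\in\operatorname{supp}F}\ \sum_{S\subset C}\tau_y\nu P_S .$$

*If $X,Y\ge0$ are Borel functions and $|G|\le X+Y$ on $x+\operatorname{supp}\mathscr K$, then*

$$\mathbf E|F\nu^{(N)}G(x)|^q\le c\,4^\mu\Big(N^{-q/4}\big(\mathscr KX^2(x)\big)^{q/2}+N\,\mathscr KY^q(x)\Big).$$

*Proof.* We may assume that $\alpha=(\mathscr KX^2(x))^{1/2}$ and $\beta=(\mathscr KY^q(x))^{1/q}$ are finite. Take $H>N^{1/4}\alpha+N^{1/(2q)}\beta$ and put $G'=G\,1_{\{|G|\le H\}}$. Chebyshev's inequality gives

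$$\mathscr K1_{\{|G|>H\}}(x)\le4\alpha^2/H^2+2\beta^q/H^q\le6N^{-1/2}.$$

For $z_j\perp a_j$, the function $\prod_{j\in C}(I-\tau_{z_j})G'$ is bounded by $4^\mu H$. By (1) it vanishes unless one of the points involved lies in $\{|G|>H\}$. Averaging, we obtain

$$\Big|F\nu\prod_{j\in C}(I-P_j)G'(x)\Big|\le6\cdot4^\mu HN^{-1/2}.$$

The operator $I-\prod(I-P_j)$ is a signed sum of fewer than $4^\mu$ operators $P_S$ with $S\ne\varnothing$. Each of them satisfies $\|F\nu P_S\|\le2^{-n}\le N^{-1/2}$. Therefore $|F\nu G'(x)|\le7\cdot4^\mu HN^{-1/2}$. Since $|FG'|\le H$, the variance of $F\nu^{(N)}G'(x)$ is at most $H^2/N$. Thus

$$\mathbf E|F\nu^{(N)}G'(x)|^q\le8\cdot4^\mu(HN^{-1/2})^q .$$

Considering the cases $X\ge Y$ and $X<Y$, we see that $|G-G'|\le4X^2/H+2Y$. Apply Jensen's inequality to the first summand and subadditivity to the second. This gives

$$\mathbf E|F\nu^{(N)}(G-G')(x)|^q\le(4\alpha^2/H)^q+2N\beta^q\le4(HN^{-1/2})^q+2N\beta^q .$$

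Add the last two estimates and let $H$ decrease to $N^{1/4}\alpha+N^{1/(2q)}\beta$. ∎

Write $\mathscr R_i\phi(t)=\int_{\mathbf R^2}\phi(t-b_i\cdot y,\,y)\,dy$ for the integral of $\phi$ over the plane $a_i\cdot x=t$. Note that $\int\mathscr R_i\phi\,dt=\int\phi\,dx$.

**LEMMA 6.** *Let $C$ be a cluster and $R\le1$. There are probability measures $\kappa_i$, $i\in C$, on $[-\rho(C),\rho(C)]$ such that on $B(R-n\sigma)$*

$$|G(x)|\le\sum_{i\in C}\Lambda_i(a_i\cdot x),\qquad\text{where}\quad\Lambda_i^q=Q\,\kappa_i\mathscr R_i\big(|G|^q1_{B(R)}\big).$$

*Proof.* Put $\phi=|G|^q1_{B(R)}$. By (1), on $B(R-n\sigma)$ we have

$$|G|^q\le\sum_{\varnothing\ne S\subset C}P_S\phi\le\sum_{i\in C}\sum_{S\subset C}P_iP_S\phi .$$

The bound on the density of $P_i$ gives $P_iP_S\phi(x)\le(n/\sigma)^2\mathscr R_iP_S\phi(a_i\cdot x)$. The function $\mathscr R_iP_S\phi$ is an average of translates of $\mathscr R_i\phi$ by numbers $a_i\cdot z$ with $z\in\operatorname{supp}P_S$. By (3), $|a_i\cdot z|\le4\mu\sigma\cdot n\rho(C)\le\rho(C)$. Sum over $S$ and take $q$th roots. ∎

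## 4. SEPARATION OF THE CLUSTERS IN $L_q$

**THEOREM 2.** *For every ridge sum $h$ on $\{1,\dots,n\}$ and every cluster $C$,*

$$\int_{B(1/2)}|F^{\,n^4+n}G_C|^q\le e^{c\sqrt n\log^2n}\int_{B(1)}|h|^q,$$

*where $c$ depends only on $q$.*

For a Borel function $\lambda\ge0$ on $\mathbf R$ and $\rho>0$ define

$$[\lambda]_0=\int\lambda^q,\qquad[\lambda]_\rho=\int\Big(\frac1{2\rho}\int_{t-\rho}^{t+\rho}\lambda^2\Big)^{q/2}dt,\qquad[\lambda]_\rho^*=\int\operatorname*{ess\,sup}_{[t-\rho,\,t+\rho]}\lambda^q\,dt .$$

Put $\rho_{j,L+1}=0$, and let $K\ge1$ be a parameter. Denote by $\Gamma(h,R)$ the infimum of

$$\sum_{j=1}^n\sum_{l=1}^{L+1}K^l[\lambda_{jl}]_{\rho_{jl}} \tag{6}$$

over all families of Borel functions $\lambda_{jl}\ge0$ such that, for every cluster $C$,

$$|G_C(x)|\le\sum_{j\in C}\sum_{l=1}^{L+1}\lambda_{jl}(a_j\cdot x)\qquad(x\in B(R)). \tag{7}$$

Here $h$ is considered together with its terms, and the cluster sums of $Fh$ are the functions $FG_C$.

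**LEMMA 7.** *There is $K\le\exp(c\sqrt n\log n)$, depending only on $n$ and $q$, such that for all $h$ and $1/2\le R\le1$*

$$\Gamma(Fh,R-n^2\sigma)\le\tfrac12\Gamma(h,R)+K^{L+2}\int_{B(R)}|h|^q .$$

We first deduce the theorem from this lemma.

*Proof of Theorem 2.* Put $\eta=\int_{B(1)}|h|^q$. Use Lemmas 4 and 6, with $\lambda_{j,L+1}=\Lambda_j$ and all other $\lambda_{jl}$ equal to zero. This gives

$$\Gamma(F^nh,3/4-n\sigma)\le QK^{L+1}e^{n^3}\eta .$$

For $m\le n^4+n$ the measure $F^m$ is supported on at most $(nm+1)^{|\Omega|}\le Q$ points of $B(1/4)$. Hence $\int_{B(3/4)}|F^mh|^q\le Q\eta$.

Now apply Lemma 7 $n^4$ times. Since $n\sigma+n^6\sigma\le1/4$, we obtain

$$\Gamma(F^{\,n^4+n}h,1/2)\le\big(2^{-n^4}e^{n^3}+2\big)QK^{L+2}\eta .$$

By (7) and (A.1), the integral in Theorem 2 is at most $\pi$ times the left side. Finally, $L\le\log_2n$. ∎

*Proof of Lemma 7.* Fix a family satisfying (7), and let $\Gamma$ be the value of (6). We shall use two sample sizes $N,N'\le4^n$, and we put

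$$\varepsilon=N'^{-q/4}+N'N^{-q/4}.$$

All factors $Q$ in this proof are independent of $N$, $N'$, and $K$.

Fix a cluster $C$, and write $V_l=V_l(i)$ and $\rho_l=\rho_{il}$ for $i\in C$. For $j\notin C$ let $e(j)\in\{1,\dots,L\}$ be the smallest $l$ with $j\notin V_l$. For $j\in C$ put $e(j)=L+1$. The function $e$ is constant on clusters, and $\rho_{jl}=\rho_l$ when $l<e(j)$.

*Step 1. A random identity.* Fix $k\in\{1,\dots,L\}$, and let $p$ be given by Lemma 2(i) for $U=V_{k-1}$. For each $i\in C$ choose a unit vector

$$v_i\perp a_i,\qquad v_i\perp a_p. \tag{8}$$

This is the step that is impossible in the plane.

Take independent random vectors $z_i$, $i\in C$, with laws $A_{v_i}$. The law of $z_S$ is $\nu_S=\prod_{i\in S}A_{v_i}$. Averaging (1) over $N$ independent copies of the family $(z_i)$ gives

$$G_C=\sum_{\varnothing\ne S\subset C}\pm\,\nu_S^{(N)}G_C. \tag{9}$$

Fix $S\ne\varnothing$ and $i_0\in S$. By (2), the set $J=\{j\notin C:|a_j\cdot v_{i_0}|<\delta_j\}$ has at most $\mu$ elements. Take random vectors $u_j$, $j\in J$, with laws $\prod_{i\in C}A_{u_{ij}}$, independent of each other and of the preceding ones. By (4), $u_j\perp a_j$. For $T\subset J$ let $\omega_T$ be the law of $u_T=\sum_{j\in T}u_j$.

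Let $\Delta_1,\dots,\Delta_{N'}$ be independent copies of $\prod_{j\in J}(I-\tau_{u_j})$. Expanding these products, we find

$$\begin{aligned}
F\nu_S^{(N)}G_C={}&\frac1{N'}\sum_{s=1}^{N'}F\nu_S^{(N)}\Delta_sh-\frac1{N'}\sum_{s=1}^{N'}\sum_{C'\ne C}F\nu_S^{(N)}\Delta_sG_{C'}\\
&+\sum_{\varnothing\ne T\subset J}\pm\,F\omega_T^{(N')}\nu_S^{(N)}G_C,
\end{aligned} \tag{10}$$

where $C'$ runs over the clusters.

Every shift in (10), and in the applications of Lemma 5 below, is the sum of a point $y\in\operatorname{supp}F$ and at most $2\mu^2+6\mu$ vectors from supports of measures $A_v$ with $|v|\le1$. We call the latter vectors *elementary*. They have length at most $\sigma$. So if $R'=R-n^2\sigma/2$ and $x\in B(R')$, all the points involved lie in $B(R)$.

*Step 2. A pointwise estimate.* We claim that on $B(R')$ the function $|FG_C|^q$ is at most $Q$ times a sum of at most $Q$ functions of the following five kinds. In each of them $\kappa$ is a probability measure that does not depend on $x$.

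(a) $NN'\,\kappa(|h|^q1_{B(R)})(x)$.

(b) $\varepsilon\,(\kappa\lambda_{jl}^2)^{q/2}(a_j\cdot x)$, where $l<e(j)$ and $\kappa$ is supported in an interval of length $2\rho_l$.

(c) $\varepsilon\,(\kappa\lambda^q)(a_j\cdot x)$, where $e(j)=k$ and $[\lambda]_0\le3[\lambda_{jk}]_{\rho_{jk}}$.

(d) $NN'(\kappa\lambda_{jl}^q)(a_j\cdot x)$, where $j\notin C$ and either $l>e(j)$ or $l=e(j)\ne k$.

(e) $NN'(\kappa\lambda_{j,L+1}^q)(a_j\cdot x)$, where $j\in C$ and $\kappa$ has a convolution factor supported in $[-\rho_L,\rho_L]$ with density at most $n/(\sigma\rho_L)$.

To prove this, take $q$th powers in (9) and (10), use subadditivity, and take expectations. The first sum in (10), expanded into single shifts, gives terms of kind (a).

In the second sum, condition on $\Delta_s$. The function $\Delta_sG_{C'}$ is a ridge sum on $C'\setminus J$. For $j\in C'\setminus J$, Lemma 3 with $v=v_{i_0}$ gives $\|F\nu_SP_j\|\le2^{-n}$. By (7),

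$$|\Delta_sG_{C'}(x)|\le\sum_{T\subset J}\sum_{j\in C'}\sum_l\lambda_{jl}\big(a_j\cdot(x+u_T)\big).$$

Apply Lemma 5, putting into $X$ the summands with $l<e(j)$ or $l=e(j)=k$, and into $Y$ all the others. Separate the summands by Minkowski's inequality and subadditivity, and then average over $\Delta_s$. The summands of $Y$ give terms of kind (d). Those of $X$ give

$$N'N^{-q/4}\,\kappa'\big((\kappa''\lambda_{jl}^2)^{q/2}\big)(a_j\cdot x). \tag{11}$$

Here $\kappa'$ and $\kappa''$ are the images under $z\mapsto a_j\cdot z$ of $\tau_y\omega_T$ and of $\nu_SP_{S'}$, respectively, with $S'\subset C'$.

Suppose that $l<e(j)$. Then $C,C'\subset V_l$. Each elementary vector $z$ involved satisfies $|a_i\cdot z|\le\sigma\rho_L$ for some $i\in V_l$. By (3),

$$|a_j\cdot z|\le2n\sigma\rho_l. \tag{12}$$

Hence $\kappa'\kappa''$ is supported within distance $\rho_l$ of $a_j\cdot y$. By Jensen's inequality, (11) is bounded by a term of kind (b).

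Suppose that $l=e(j)=k$. Then $j\in V_{k-1}$. By (8), each elementary vector in $\nu_SP_{S'}$ is orthogonal either to $a_p$ or to some $a_{j'}$ with $j'\in C'\subset V_k(j)$. Lemma 2(i) and (3) show that $\kappa''$ is supported in $[-\rho_{jk},\rho_{jk}]$. By (A.1) and (A.2), the term (11) is of kind (c), with $\lambda=(\kappa''\lambda_{jk}^2)^{1/2}$.

In the third sum in (10), condition on $\nu_S^{(N)}$. The function $\nu_S^{(N)}G_C$ is a ridge sum on $C$. For every $i\in C$ the measure $\omega_T$ has a factor $A_{u_{ij}}$, and $\delta_i\le4n|a_i\cdot u_{ij}|$ by Lemma 2(ii) and (4). By Lemma 3 we may therefore apply Lemma 5 to $\omega_T$ and $N'$, with

$$X=\nu_S^{(N)}\sum_{j\in C}\sum_{l\le L}\lambda_{jl}(a_j\cdot x),\qquad Y=\nu_S^{(N)}\sum_{j\in C}\lambda_{j,L+1}(a_j\cdot x).$$

For $u\ge0$ we have $(\nu_S^{(N)}u)^2\le\nu_S^{(N)}u^2$ and $(\nu_S^{(N)}u)^q\le N\nu_S^{(N)}u^q$. Separate the summands and average over $\nu_S^{(N)}$. By Jensen's inequality and (12), the summands of $X$ give terms of kind (b). Those of $Y$ give terms of kind (e), the required factor being the image of a measure $A_{u_{jj'}}$ with $j'\in T$. The claim is proved.

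*Step 3. Integration over planes.* Apply Lemma 6 to $FG_C$ and $R'$. On $B(R-n^2\sigma)$ we obtain

$$|FG_C(x)|\le\sum_{i\in C}\Lambda_i(a_i\cdot x),\qquad\Lambda_i^q=Q\,\kappa_i\mathscr R_i\big(|FG_C|^q1_{B(R')}\big). \tag{13}$$

The functions $\Lambda_i$ do not depend on $k$.

Fix $i\in C$. For $\chi\ge0$ we have $\mathscr R_i\big(\chi(a_j\cdot x)1_{B(R')}\big)\le\pi\kappa_{ij}\chi$, where $\kappa_{ij}$ is the law of $(b_j-b_i)\cdot y$ for $y$ uniform in the unit disk. The measure $\kappa_{ij}$ is supported in $[-\theta,\theta]$ with $\theta=|b_i-b_j|$. If $j\ne i$, its density is at most $1/\theta$.

Insert the estimate of Step 2 into (13). Then $\Lambda_i$ is at most $Q$ times a sum of at most $Q$ functions $\psi$, one for each term. We estimate these functions using $[\lambda_{jl}]_0\le[\lambda_{jl}]_{\rho_{jl}}\le K^{-l}\Gamma$.

For kind (a), Fubini's theorem gives $[\psi]_0\le NN'\int_{B(R)}|h|^q$.

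For kind (b), we have $\theta\le n\rho_l$ by (3). Jensen's inequality and (A.2) give $[\psi]_{\rho_l}\le Q\varepsilon K^{-l}\Gamma$.

For kinds (c) and (d), we have $\theta\ge\rho_{e(j)}$ by (3). Apply (A.3) with the factor $\kappa_{ij}$. For kind (e), apply (A.3) with the factor specified there. This gives, respectively,

$$[\psi]^*_{\rho_k}\le Q\varepsilon K^{-k}\Gamma,\qquad[\psi]^*_{\rho_{e(j)}}\le QNN'K^{-l}\Gamma,\qquad[\psi]^*_{\rho_L}\le QNN'K^{-L-1}\Gamma .$$

Collect the terms of kind (d) with $l=e(j)$ into functions $\beta_l$. Collect the remaining terms into functions $\alpha_l$, according to the scale at which they were estimated. Adding the functions obtained for the different values of $k$, we may assume that $\alpha_l$ and $\beta_l$ do not depend on $k$. Then, for every $k$,

$$\Lambda_i\le\sum_{l=1}^{L+1}\alpha_l+\sum_{1\le l\le L,\ l\ne k}\beta_l, \tag{14}$$

where $[\alpha_{L+1}]_0\le QNN'\int_{B(R)}|h|^q$ and, for $l\le L$,

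$$[\alpha_l]_{\rho_l}\le Q(\varepsilon+NN'/K)K^{-l}\Gamma,\qquad[\beta_l]^*_{\rho_l}\le QNN'K^{-l}\Gamma .$$

*Step 4. The choice of $k$.* At each point $t$ use (14) with the index $k$ for which $\beta_k(t)$ is largest. It follows that

$$\Lambda_i\le\sum_{l=1}^{L+1}\alpha_l+\sum_{1\le l<m\le L}\min(\beta_l,\beta_m).$$

By (A.4) and (A.1), for $l<m$,

$$[\min(\beta_l,\beta_m)]_{\rho_l}\le QNN'K^{-q/2}K^{-l}\Gamma .$$

Take $\alpha_l+\sum_{l<m\le L}\min(\beta_l,\beta_m)$ as the new function $\lambda_{il}$, and do this for all clusters $C$ and all $i\in C$. By (13),

$$\Gamma(Fh,R-n^2\sigma)\le Q\big(N'^{-q/4}+N'N^{-q/4}+NN'K^{-q/2}\big)\Gamma+QNN'K^{L+1}\int_{B(R)}|h|^q .$$

With this value of $Q$, choose

$$N'=\lceil(6Q)^{4/q}\rceil,\qquad N=\lceil(6QN')^{4/q}\rceil,\qquad K=(6QNN')^{2/q}.$$

All three numbers are at most $\exp(c\sqrt n\log n)$, which is less than $4^n$ for large $n$. The coefficient of $\Gamma$ is at most $1/2$, and $QNN'\le K$. Taking the infimum over the families (7) proves Lemma 7. ∎

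## 5. PROOF OF THEOREM 1

*Proof of the Lower Bound.* Put $m=\min(d,3)$ and $\gamma=n^{17}$, and consider the real function

$$D(x)=\sum_{\nu\in\{-2n,\dots,2n\}^m}e^{i\gamma\nu\cdot x}\qquad(x\in\mathbf R^m).$$

Let $\chi$ be a fixed smooth function supported in $B^d$ and equal to one on $B^d(3/4)$. For a suitable $c$, the function $f=n^{-c}\chi(x)D(x_1,\dots,x_m)$ belongs to $W_2^{r,d}$. We estimate its distance from $M_{n-1}$.

Continuous functions are dense in $L_1$ of an interval, so it suffices to consider continuous profiles. If $d>3$, fix $(x_4,\dots,x_d)\in B^{d-3}(1/4)$, which turns ridge functions into ridge functions, and use Fubini's theorem. It is therefore enough to bound

$$\eta=\int_{B^m(1/2)}|D-g|^q$$

from below, where $g$ is a sum of $n-1$ continuous ridge functions on $\mathbf R^m$. After merging terms and adding zero terms, we may assume that its directions are pairwise nonparallel.

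We need two elementary facts. First, for any $2n$ or fewer nonzero vectors $y\in\mathbf R^m$ there is $\nu\in\{0,\dots,2n\}^m$ such that

$$|\nu\cdot y|\ge|y|/4\qquad\text{for each of them.} \tag{15}$$

Indeed, some coordinate of $y$ exceeds $|y|/2$ in modulus. On each line parallel to that axis, (15) fails for at most one integer point. So each $y$ excludes at most $(2n+1)^{m-1}$ of the $(2n+1)^m$ points.

Second, let $\Pi_\nu$ be the average of $e^{-i\gamma\nu\cdot z}\tau_z$ over $z\in\frac{2\pi}{(4n+1)\gamma}\{0,\dots,4n\}^m$. Then $\Pi_\nu D=e^{i\gamma\nu\cdot x}$, and

$$\int_{B^m(1/4)}|e^{i\gamma\nu\cdot x}-\Pi_\nu g|^q\le(4n+1)^m\eta. \tag{16}$$

Let $m=2$. Take unit vectors $y_j$ orthogonal to the directions of $g$, choose $\nu$ for them by (15), and put $s_j=\pi/(\gamma\nu\cdot y_j)$. The operator $\prod_{j<n}\frac12(I-\tau_{s_jy_j})$ annihilates $\Pi_\nu g$ and fixes $e^{i\gamma\nu\cdot x}$. Its shifts have length at most $1/8$. By (16), $|B^2(1/8)|\le2^n(4n+1)^2\eta$. This proves the lower bound for $d=2$.

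Let $m=3$. There is a unit vector $v$ with $|v\cdot a|\ge|a|/(2n)$ for all directions $a$ of $g$, since the excluded zones cover less than half of the sphere. Complete it to an orthonormal basis $v,v',v''$, and put

$$\Theta x=\tfrac14x_1v+n^{-2}(x_2v'+x_3v'').$$

Then $\Theta B(1)\subset B(1/4)$ and $|\Theta x|\ge n^{-2}|x|$. If $a\cdot v\ne0$, the vector $\Theta^*a$ is a multiple of $(1,b)$ with

$$|b|\le4n^{-2}|a|/|a\cdot v|. \tag{17}$$

Thus the directions of $g\circ\Theta$ can be written as $a_j=(1,b_j)$, $j<n$, with $|b_j|\le1/2$.

Choose $\Omega$ for $a_1,\dots,a_{n-1}$ by Lemma 1, and take unit vectors $y_j\perp a_j$. Choose $\nu$ by (15) for the vectors $v$, $\Theta w$ $(w\in\Omega)$, and $\Theta y_j$ $(j<n)$. Put $\xi=\gamma\Theta^*\nu$. Then

$$|\xi\cdot w|\ge n^{15}/4,\qquad|\xi\cdot y_j|\ge n^{15}/4. \tag{18}$$

By (17), $\xi$ is a multiple of a vector $a_n=(1,b_n)$ with $|b_n|\le1/2$. By (18), $a_n$ differs from the other $a_j$. Since $7\sqrt n+1\le\mu$, condition (2) holds for $a_1,\dots,a_n$.

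Put $t_w=\pi/(\xi\cdot w)$. Then $|t_w|\le\sigma^2$, and $F$ fixes $e^{i\xi\cdot x}$. Consider the ridge sum

$$h=e^{i\xi\cdot x}-(\Pi_\nu g)\circ\Theta .$$

By (16), $\int_{B(1)}|h|^q\le n^c\eta$. Let $C$ be the cluster containing the index $n$, and put $s_j=\pi/(\xi\cdot y_j)$. Then

$$\prod_{j\in C,\ j\ne n}\frac{I-\tau_{s_jy_j}}2\ F^{\,n^4+n}G_C=e^{i\xi\cdot x}.$$

The product consists of at most $4^\mu$ shifts of length at most $1/4$. Theorem 2 now gives

$$|B(1/4)|\le4^\mu\int_{B(1/2)}|F^{\,n^4+n}G_C|^q\le e^{c\sqrt n\log^2n}\,\eta .$$

This proves the lower bound for $d\ge3$. ∎

*Proof of the Upper Bound.* We first approximate exponentials. The number of directions needed does not depend on the number of frequencies.

**PROPOSITION 1.** *Let $\ell\ge0$ be an integer, $1\le d\le2^\ell$, and $k\ge1$, and let $\Xi\subset\mathbf R^d$ be finite. There is a set of at most $c(\ell,q)k^\ell$ directions such that, for each $\xi\in\Xi$, some sum $g_\xi$ of continuous complex ridge functions with these directions satisfies*

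$$\int_{[-1,1]^d}|e^{i\xi\cdot x}-g_\xi(x)|^q\,dx\le e^{-k}.$$

*Proof.* We use induction on $\ell$, the case $\ell=0$ being trivial. Put $m=2^{\ell-1}$. We may assume that $m<d\le2m$. Write $x=(u,v)$ and $\xi=(\alpha,\beta)$ with $u,\alpha\in\mathbf R^m$. Regard $v$ and $\beta$ as vectors of $\mathbf R^m$ by appending zeros. For numbers $\gamma_1,\gamma_2,\ldots\ge1$ define

$$R_j(u)=\prod_{s=1}^j\big(1-\cos(\gamma_s\beta\cdot u)\big),\qquad\varphi_j^\pm(u)=\tfrac12R_{j-1}(u)\,e^{i(\alpha\pm\gamma_j\beta)\cdot u},$$

where $R_0=1$. Keep $\gamma_1,\dots,\gamma_{j-1}$ fixed and let $\gamma_j\to\infty$. Then, uniformly on $[-1,1]^d$,

$$\sum_\pm\varphi_j^\pm(u\pm v/\gamma_j)-e^{i\xi\cdot x}\big(R_{j-1}(u)-R_j(u)\big)\to0 .$$

If $\beta=0$, then $R_j=0$. If $\beta\ne0$, approximate $(1-\cos t)^q$ uniformly by trigonometric polynomials and use the Riemann–Lebesgue lemma. This gives

$$\int_{[-1,1]^m}R_j^q\to\vartheta\int_{[-1,1]^m}R_{j-1}^q,\qquad\vartheta=\frac1{2\pi}\int_0^{2\pi}(1-\cos t)^q\,dt .$$

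Strict concavity of $t^q$ gives $\vartheta<1$. Since $\Xi$ is finite, we can choose $J\le ck$ and then $\gamma_1,\dots,\gamma_J$ successively so that, for all $\xi\in\Xi$,

$$\int_{[-1,1]^d}\Big|e^{i\xi\cdot x}-\sum_{j=1}^J\sum_\pm\varphi_j^\pm(u\pm v/\gamma_j)\Big|^qdx\le\tfrac12e^{-k}.$$

Each $\varphi_j^\pm$ is a sum of at most $3^J$ exponentials on $\mathbf R^m$, with coefficients of modulus at most one. Apply the induction hypothesis, rescaled to the cube $[-2,2]^m$ and with a parameter $k'$, to all these exponentials at once. Substitute $u\pm v/\gamma_j$ in the approximants. The additional error is at most $2J\,3^J\,2^de^{-k'}$, which is less than $\frac12e^{-k}$ when $k'$ is a suitable constant multiple of $k$.

Each of the $2J$ substitutions turns ridge functions into ridge functions and does not depend on $\xi$. So the total number of directions is at most $2J\cdot ck'^{\,\ell-1}\le ck^\ell$. ∎

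Let $f\in W_2^{r,d}$ and $\ell=\lceil\log_2d\rceil$. Expand $f$ in a Fourier series on $[-\pi,\pi]^d$. The coefficients have modulus at most one. The partial sum over $\Xi=\{-s,\dots,s\}^d$ approximates $f$ with error at most $cs^{-r}$ in $L_2$, and hence in $L_q$. Replace each exponential by the function $g_\xi$ of Proposition 1 and take the real part. For $n\ge ck^\ell$ this gives

$$E_n^q\le c\,(s^{-rq}+s^de^{-k}).$$

Taking $k$ of order $n^{1/\ell}$ and $s=\lceil e^{k/(2d)}\rceil$, we obtain $E_n\le\exp(-c_2n^{1/\ell})$ for large $n$. This completes the proof of Theorem 1. ∎

## APPENDIX

The quantities $[\cdot]_0$, $[\cdot]_\rho$, and $[\cdot]^*_\rho$ are subadditive, homogeneous of degree $q$, and invariant under translations. Below, $\lambda,\lambda'\ge0$ are Borel functions and $\kappa$ is a probability measure on $\mathbf R$.

(1) Comparing the means of orders $q$, $2$, and $\infty$ on $[t-\rho,t+\rho]$ gives

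$$[\lambda]_0\le[\lambda]_\rho\le[\lambda]^*_\rho. \tag{A.1}$$

(2) If $\kappa$ is supported in an interval of length $2m\rho$, where $m\ge1$, then

$$[(\kappa\lambda^2)^{1/2}]_\rho\le3m\,[\lambda]_\rho. \tag{A.2}$$

Indeed, $\int_{t-\rho}^{t+\rho}\kappa\lambda^2$ is at most the integral of $\lambda^2$ over a fixed translate of $[t-(m+1)\rho,\,t+(m+1)\rho]$. Cover this interval by at most $3m$ intervals of length $2\rho$.

(3) Let $\kappa=\kappa'\kappa''$ be a product of probability measures, where $\kappa''$ is supported in $[-\theta,\theta]$, $\theta\ge\rho$, and has density at most $m/\theta$. Then

$$[(\kappa\lambda^q)^{1/q}]^*_\rho\le4m\,[\lambda]_0. \tag{A.3}$$

Indeed, on $[t-\rho,t+\rho]$ we have $\kappa\lambda^q\le(m/\theta)\int_{t-2\theta}^{t+2\theta}\kappa'\lambda^q$. Now integrate in $t$.

(4) We have

$$[\min(\lambda,\lambda')]_\rho\le\big([\lambda]^*_\rho\big)^{1-q/2}\,[\lambda']_0^{\,q/2}. \tag{A.4}$$

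Indeed, $\min(\lambda,\lambda')^2\le\lambda^{2-q}\lambda'^q$. So the integrand on the left is at most

$$\Big(\operatorname*{ess\,sup}_{[t-\rho,\,t+\rho]}\lambda^q\Big)^{1-q/2}\Big(\frac1{2\rho}\int_{t-\rho}^{t+\rho}\lambda'^q\Big)^{q/2},$$

and Hölder's inequality gives (A.4).

## REFERENCES

1. Y. Cheng, Z. Jiang, K. Munagala, and K. Wang, Group fairness in committee selection, *in* "Proc. ACM Conference on Economics and Computation, 2019."
2. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.
3. P. Geuchen, P. Salanevich, O. Schavemaker, and F. Voigtlaender, On best approximation by multivariate ridge functions with applications to generalized translation networks, arXiv:2412.08453.
4. Y. Gordon, V. Maiorov, M. Meyer, and S. Reisner, On the best approximation by ridge functions in the uniform norm, *Constr. Approx.* **18** (2002), 61–85.
5. Z. Jiang, K. Munagala, and K. Wang, Approximately stable committee selection, *in* "Proc. 52nd ACM Symposium on Theory of Computing, 2020."
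6. G. Kozma and A. Olevskii, Menshov representation spectra, *J. Anal. Math.* **84** (2001), 361–393.
7. V. E. Maiorov, On best approximation by ridge functions, *J. Approx. Theory* **99** (1999), 68–94.
8. V. E. Maiorov, Best approximation by ridge functions in $L_p$-spaces, *Ukrainian Math. J.* **62** (2010), 452–466.
9. Yu. Malykhin, Widths and rigidity, arXiv:2205.03453.
10. A. Pinkus, "Ridge Functions," Cambridge Tracts in Mathematics, Vol. 205, Cambridge Univ. Press, Cambridge, 2015.
11. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *in* "Séminaire d'Analyse Fonctionnelle 1980–1981," École Polytechnique, Palaiseau, 1981.
12. D. D. Sleator and R. E. Tarjan, A data structure for dynamic trees, *J. Comput. System Sci.* **26** (1983), 362–391.
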